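# Exact Rates for Post-activated Voxel Grids: Beyond Linear Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a post-activated voxel grid of spacing $h$ can represent a curved solid. Sun, Sun and Chen proved that one post-activated cell reproduces a plane with arbitrary sharpness, and left curved surfaces for future work. Sampling a level-set function gives error $O(h^2)$, but the grid values are free and need not be such samples. We show that, with optimal values, every bounded solid with real-analytic boundary has volume error of exactly one of three orders: $h^2$, $h^3\log(1/h)$, or $h^3$. Two local geometric tests decide which. Second order can be beaten precisely when the surface is locally of the form $A(x)+B(y)+C(z)=0$ wherever no axis is tangent to it. Thus a ball has error of order $h^3\log(1/h)$, whereas a tilted ellipsoid has error of order $h^2$. We also find the exact order of the uniform tolerance, and we give a local classification for smooth surfaces.

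| Surface | Example | Volume error $E_h$ | Tolerance $\Delta_h$ |
|---|---|---|---|
| not additive | tilted ellipsoid | $h^2$ | $h^2$ |
| additive, with a fold | ball, upright torus | $h^3\log(1/h)$ | $h^2$ |
| additive, without folds | $x^4+y^4+z^4<1$ | $h^3$ | $h^3$ |

**Table 1. All possible orders for bounded analytic solids.** Each entry is both an upper and a lower bound. Pre- and in-activation have volume error of order $h$ in every row.

## 1. Introduction

Voxel grids are a common model for the geometry of a radiance field. Their storage grows like $h^{-3}$, so it matters how much geometry a given resolution can hold. Direct Voxel Grid Optimization [1] interpolates raw grid values first and converts them to opacity afterwards. The theorem supporting this *post-activation* concerns one cell and one plane. For all small $\epsilon,\Delta>0$, suitable corner values make the opacity $\epsilon$-close to the occupancy outside a $\Delta$-neighborhood of the plane.

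Real surfaces are curved, and they cross many cells that share their corner values. The authors of [1] display some sharp curved boundaries in a 2D cell and suggest two extensions: a proof for non-linear surfaces, and a direct conversion of a known shape into grid values. We address both.

The freedom we use is that multiplying a defining function by a positive weight preserves the solid but changes the interpolation error. Our first technique constructs a weight that cancels the second-order error. The weight is singular where an axis is tangent to the surface, so it must be regularized at the scale of the grid. Our second technique shows that any accurate grid, however irregular its values, implicitly contains such a weight. Following this weight around loops of cells gives a matching lower bound when no consistent weight exists.

The results are as follows.

- We find the exact orders of the volume error and of the tolerance for every bounded analytic solid (Theorem 2).
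- On a smooth patch tangent to no axis, both errors are zero, both have order $h^3$, or both have order $h^2$ (Theorem 1).
- Grid values of optimal order are constructed directly from the surface, without training.

## 2. Related work

**Activation after interpolation.** Besides [1], Plenoxels [2] and ReLU Fields [3] apply a nonlinearity to an interpolated grid. Kim and Fridovich-Keil [4] compare grids and neural fields experimentally, including on occupancy signals. Kim [5] shows that an eikonal constraint forces a trilinear zero set to be planar. We leave the values unconstrained and study the best possible error.

**Interfaces on grids.** Thresholded bilinear textures are used to draw sharp outlines, with optimized values [6] or sampled distances [7]. The $O(h^2)$ bound for a sampled smooth function is standard, and it is the best earlier rate we know for our problem. Jacobson [8] determines a sharp first-order offset for sampled Lipschitz functions. Cohen, Mula and Somacal [9] recover interfaces to high order from cell averages by fitting local families of curves. Here the decoder is fixed to be trilinear interpolation, with one number per vertex.

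**Rational splines.** Linear/linear rational splines approximate strictly monotone functions of one variable to third order [10, 11]. The effect of critical points on related splines is studied in [12]. The weight $|H'|^{-1/2}$ is classical in the theory of the Schwarzian derivative. Our 1D estimate is a regularized version of this known mechanism.

**Web geometry.** The test for reducing an equation to $A(x)+B(y)+C(z)=0$ is Saint-Robert's criterion from nomography. It expresses the vanishing of the Blaschke curvature of the web cut out by the coordinate planes [13]. The factorization in Lemma 5 is an elementary case of results of Mattei and Moussu [14], and Lemma 6 follows the pattern of the Tietze–Nakajima convexity theorem. To our knowledge, the link between web curvature and the accuracy of voxel grids is new.

## 3. Preliminaries

Let $\mathcal V_h$ be the space of continuous functions that are trilinear on each closed cell of a grid $o+h\mathbb Z^3$. The post-activated opacity of $u\in\mathcal V_h$ is $\psi(u)$, where
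$$\psi(t)=1-(1+e^t)^{-\delta},\qquad \delta>0 .$$
We only use that $\psi$ is an increasing bijection from $\mathbb R$ to $(0,1)$.

For $p=(x,y,z)$ in a cell, let $v=(X,Y,Z)$ be the random corner with independent coordinates and mean $p$. The trilinear interpolant of a function $F$ takes the value $\mathbb EF(v)$ at $p$.

A *solid* is a nonempty set $\Omega=\{f>0\}$, where $f$ is smooth ($C^\infty$) and $\nabla f\ne0$ on the surface $\Sigma=\{f=0\}$. We measure errors in an open ball $D$. The *volume error* is
$$E_h=\inf_{u\in\mathcal V_h}\int_D|\psi(u)-\mathbf 1_\Omega| .$$
The *tolerance* $\Delta_h$ is the infimum of the $\Delta>0$ with the following property: for every $\epsilon>0$, some $u\in\mathcal V_h$ satisfies $|\psi(u)-\mathbf 1_\Omega|\le\epsilon$ at all points of $D$ at distance at least $\Delta$ from $\Sigma$. The theorem of [1] says that a plane has tolerance zero in one cell.

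The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to all sufficiently small $h$. Their constants may depend on $\Omega$ and $D$, but not on $h$, the offset $o$, or the grid values.

A *chart* is an open box, a square times an interval, centered at a point of $\Sigma$. After permuting, reflecting and translating the axes, we require that $\Omega=\{z>g(x,y)\}$ near the closed box, with $g$ smooth and its graph avoiding the top and bottom faces.

## 4. Post-activation on curved surfaces

**Geometric conditions.** A point of $\Sigma$ is *oblique* if $f_xf_yf_z\ne0$ there, and $\Sigma^\circ$ denotes the set of oblique points. At $p\in\Sigma^\circ$, the surface is

- *trilinear* if near $p$ it is the zero set of a trilinear polynomial with nonzero gradient;
- *additive* if near $p$ it is $\{A(x)+B(y)+C(z)=0\}$ for smooth $A,B,C$ with nonzero derivatives.

We call $\Sigma$ additive if it is additive at every oblique point. A *fold* is a point of $\Sigma$ where $f_i=0\ne f_{ii}$ for some axis $i$. At a fold, an axis-parallel line is simply tangent to $\Sigma$.

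**Theorem 1 (smooth patches).** *Let $p\in\Sigma^\circ$, and let $D$ be a sufficiently small ball centered at $p$.*

1. *If $\Sigma$ is trilinear at $p$, then $E_h=\Delta_h=0$.*
2. *If $\Sigma$ is additive but not trilinear at $p$, then $E_h\asymp\Delta_h\asymp h^3$.*
3. *If $\Sigma$ is not additive at $p$, then $E_h\asymp\Delta_h\asymp h^2$.*

The first case is the elementary phenomenon behind [1]. The other two show that it is the only exact case. A closed surface also has non-oblique points, and these can change the rate.

**Theorem 2 (whole solids).** *Let $\Omega$ be bounded, let $\Sigma$ be real-analytic, and let $D\supset\overline\Omega$.*

1. *If $\Sigma$ is not additive, then $E_h\asymp\Delta_h\asymp h^2$.*
2. *If $\Sigma$ is additive and has a fold, then $E_h\asymp h^3\log(1/h)$ and $\Delta_h\asymp h^2$.*
3. *If $\Sigma$ is additive and has no fold, then $E_h\asymp\Delta_h\asymp h^3$.*

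Case 1 and all the lower bounds need only smoothness. Both theorems are proved in the supplementary material.

## 5. Choosing the grid values

### 5.1. Searching for a weight

The leading interpolation error of a function $F$ involves only $F_{xx}$, $F_{yy}$ and $F_{zz}$. For $F=e^\phi f$ we have, on $\Sigma$,
$$F_i=e^\phi f_i,\qquad F_{ii}=e^\phi(f_{ii}+2\phi_if_i).$$
To cancel these derivatives, $\phi$ must be a primitive of the following 1-form on $\Sigma^\circ$:
$$\omega_f=-\frac12\sum_i\frac{f_{ii}}{f_i}\,dx_i,\qquad\text{which satisfies}\quad \omega_{e^\phi f}=\omega_f-d\phi. \tag{1}$$
In particular, $d\omega=d\omega_f$ does not depend on $f$. In a chart,
$$\omega_{z-g}=-\frac{g_{xx}}{2g_x}dx-\frac{g_{yy}}{2g_y}dy,\qquad d\omega=\tfrac12K\,dx\wedge dy,\qquad K=\partial_x\partial_y\log\Big|\frac{g_x}{g_y}\Big|. \tag{2}$$
Saint-Robert's criterion says that additivity is equivalent to $K\equiv0$.

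### 5.2. Regularizing the weight

For the unit ball, with $f=1-|p|^2$, equation (1) gives the weight $|xyz|^{-1/2}$. Regularizing it at scale $h$ gives the grid values
$$V(x,y,z)=\frac{1-x^2-y^2-z^2}{\big[(x^2+h^2)(y^2+h^2)(z^2+h^2)\big]^{1/4}}, \tag{3}$$
which are multiplied by a large constant before activation. For a general solid, we regularize in each chart and blend the results.

## 6. Examples

### 6.1. Shapes

Balls and axis-aligned ellipsoids are additive and have folds. So does the torus $(\sqrt{x^2+y^2}-2)^2+z^2<1$, whose oblique pieces satisfy $x^2+y^2=(2\pm\sqrt{1-z^2})^2$. The solid $x^4+y^4+z^4<1$ is additive and has no fold.

An ellipsoid $p^{\mathsf T}Gp<1$, with $G$ symmetric positive definite, is additive only if $G$ is diagonal. Indeed, apply Lemma 5 at a point where only $f_x$ vanishes. An arc of the ellipse $\Sigma\cap\{(Gp)_1=0\}$ must then lie in a plane $x=\text{const}$, so $G_{12}=G_{13}=0$. The other axes are treated in the same way.

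### 6.2. Ablation studies

**Effect of the activation order.** In the terminology of [1], pre-activation interpolates opacities. In-activation outputs $1-e^{-\delta\sigma}$, where $\sigma$ interpolates positive densities. For every bounded solid and $D\supset\overline\Omega$, both have optimal volume error of order $h$ (Sec. A).

**Effect of the weight.** Without the denominator, the interpolant of (3) is $1-|p|^2-\mathbb E|v-p|^2$. Its sign is wrong on a volume of order $h^2$. With the denominator, this volume has order $h^3\log(1/h)$ (Sec. E.1).

**Effect of shared corners.** If each cell had its own polynomial, every compact oblique patch would have error $O(h^3)$, by (4) below. The loss of an order in Theorem 1(3) comes entirely from the values that neighboring cells share.

## 7. Conclusion

Additivity and folds determine the order of accuracy of post-activated grids on analytic solids. The theorems concern what a grid can represent. They do not say whether photometric training finds the optimal values.

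# Supplementary material

Sec. A contains elementary reductions. Secs. B and C derive the lower bounds. Sec. D describes analytic additive surfaces. Sec. E builds the grids, passing from 1D to 2D to 3D, and completes the proofs.

## A. Basic reductions

Write $\operatorname{Err}(u)=D\cap(\{u>0\}\,\triangle\,\Omega)$.

**Lemma 1.**

- *(a) $E_h=\inf_u|\operatorname{Err}(u)|$.*
- *(b) If some $u\in\mathcal V_h$ has $uf>0$ at all points of $\overline D$ at distance at least $\Delta$ from $\Sigma$, then $\Delta_h\le\Delta$. If $\Delta>\Delta_h$, then some $\operatorname{Err}(u)$ lies within distance $\Delta$ of $\Sigma$.*
- *(c) $E_h\lesssim\Delta_h\lesssim h^2$.*

*Proof.* The layer-cake formula gives
$$\int_D|\psi(u)-\mathbf 1_\Omega|=\int_0^1|\operatorname{Err}(u-\psi^{-1}(t))|\,dt .$$
Conversely, $\psi(k^2u-k)\to\mathbf 1_{\{u>0\}}$ pointwise as $k\to\infty$. This proves (a).

For the first claim of (b), use $ku$ with $k$ large and compactness. For the second, take $\epsilon<1/2$ and subtract $\psi^{-1}(1/2)$ from $u$. Now (c) follows, because the interpolant of $f$ is $f+O(h^2)$. ∎

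**Lemma 2 (Saint-Robert).** *$\Sigma$ is additive at $p\in\Sigma^\circ$ if and only if $d\omega=0$ near $p$. In that case, locally $g=\Gamma(A(x)+B(y))$ with $A',B',\Gamma'\ne0$.*

*Proof.* Additivity gives $g_x/g_y=A'(x)/B'(y)$, so $K=0$. Conversely, $K=0$ gives such a factorization of $g_x/g_y$. Then $g$ is locally constant on the level curves of $A+B$, so $g=\Gamma(A+B)$. Take $C=-\Gamma^{-1}$. ∎

**Pre- and in-activation.** Sending the corner values to their extremes removes the error in all cells that miss $\Sigma$. This gives the upper bound $O(h)$.

In both models, the opacity $\alpha$ is nonnegative and concave on each vertical segment of a cell, say $0\le z\le h$. Hence $\alpha(z/3)\ge\alpha(z)/3$. If the surface crosses the middle third of the segment, with $\Omega$ above it, the error on the segment is at least
$$\int_{2h/3}^h\Big(1-\alpha(z)+\tfrac13\alpha(z/3)\Big)dz\ge\frac h{27}.$$
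A compact surface has a normal in every direction, so it has a chart with $g_x\ne0$. In this chart, the middle-third condition holds on a set of $(x,y)$ of area $\gtrsim1$. The volume error is therefore $\gtrsim h$.

## B. Derivation of the second-order lower bound

We show that **if $d\omega\ne0$ at an oblique point of $D$, then $E_h\gtrsim h^2$.**

The open subset of $\Sigma^\circ\cap D$ where $d\omega\ne0$ is covered by three relatively closed sets, according to which $|f_i|$ is largest. One of them has interior. So there is a chart inside $D$ on which
$$c_0\le|g_x|,|g_y|\le1,\qquad |K|\ge c_0,$$
for some $c_0>0$. In this section, $f=z-g$ and $\omega=\omega_{z-g}$.

### B.1. Derivation for one cell

For $\xi$ in the square, put $\ell_\xi(x,y)=\omega(\xi)\cdot((x,y)-\xi)$. Let $T_\xi$ be the second-order Taylor polynomial of $(1+\ell_\xi)f$ at $(\xi,g(\xi))$. By (2), its pure second derivatives vanish, so it is trilinear. Within distance $O(h)$ of that point,
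$$T_\xi=(1+\ell_\xi)f+O(h^3). \tag{4}$$

We next show that every accurate polynomial is close to a multiple of $T_\xi$. Fix a Euclidean norm on the trilinear polynomials, and put
$$\hat Q=[-\tfrac12,\tfrac12]^2\times[0,1],\qquad \mathcal L=\{z-t-k_1x-k_2y:\ 0\le t\le1,\ c_0\le|k_i|\le1\}.$$
The set $\mathcal L$ is compact, and each of its members takes both signs on $\hat Q$.

**Lemma 3.** *There is a constant $M$ such that, if $T,P$ are trilinear, $\operatorname{dist}(T,\mathcal L)\le1/M$ and $\|P\|=\|T\|$, then*
$$\|P-T\|\le M\,\big|\hat Q\cap(\{P>0\}\triangle\{T>0\})\big| .$$

*Proof.* Suppose that $(T_n,P_n)$ violates this for $M=n$. Let $m_n$ be the volume on the right and $t_n=\|P_n-T_n\|$. Then $m_n/t_n\to0$ and $m_n\to0$. Pass to a subsequence with $T_n\to L\in\mathcal L$ and $P_n\to P$.

A trilinear polynomial that vanishes on an open piece of the plane $L=0$ is divisible by $L$. Since $L$ has degree one in each variable, the quotient is constant. Now $m_n\to0$ gives $PL\ge0$ on $\hat Q$. So $P$ vanishes on the plane and is a nonnegative multiple of $L$. The norms agree, hence $P=L$ and $t_n\to0$.

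Along a further subsequence, $R_n=(P_n-T_n)/t_n$ tends to some $R$ of norm one. Since $R_n\perp P_n+T_n$, we have $R\perp L$. So $R$ is nonzero at some interior point of $\hat Q$ on the plane.

On a fixed ball around this point, for some $\kappa>0$ and all large $n$, either $R_n\ge\kappa$ or $R_n\le-\kappa$. In the first case $P_n$ and $T_n$ have opposite signs where $-\kappa t_n<T_n<0$. In the second they have opposite signs where $0<T_n<\kappa t_n$. Since $T_n\to L$ in $C^1$, either region has volume $\gtrsim t_n$ in the ball. This contradicts $m_n/t_n\to0$. ∎

Fix any $u\in\mathcal V_h$. When $\xi$ is the center of a grid square, let $Q_\xi$ be the cell containing $(\xi,g(\xi))$, taking the upper one in case of a tie. Put
$$\tau_\xi=h^{-3}|\operatorname{Err}(u)\cap Q_\xi| .$$
After rescaling $Q_\xi$ to $\hat Q$, the polynomial $T_\xi/h$ is within $O(h)$ of $\mathcal L$. By (4), its positive set differs from the rescaled solid by a volume $O(h^2)$.

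The solid fills at least a fixed fraction of $Q_\xi$. Thus $u\not\equiv0$ on $Q_\xi$ whenever $\tau_\xi\le c_1$, for a small constant $c_1>0$. In that case Lemma 3 gives $\lambda_\xi>0$ with
$$u/\lambda_\xi=(1+\ell_\xi)f+O(h\tau_\xi+h^3)\quad\text{on }Q_\xi. \tag{5}$$

### B.2. Derivation for two cells

Let $\xi,\xi'$ be centers of grid squares with a common side, and suppose $\tau_\xi,\tau_{\xi'}\le c_1$. Since $|g(\xi)-g(\xi')|\le h$, the two cells share a horizontal edge. Along this edge $f$ changes by at least $c_0h$, so one endpoint $v$ has $|f(v)|\ge c_0h/2$. If $c_1$ is small enough, (5) gives
$$\log\frac{u(v)}{f(v)}=\log\lambda_\xi+\ell_\xi(v)+O(\tau_\xi+h^2).$$
The same holds for $\xi'$, with the same left side. Subtracting,
$$\log\lambda_{\xi'}-\log\lambda_\xi=\int_\xi^{\xi'}\omega+O(\tau_\xi+\tau_{\xi'}+h^2). \tag{6}$$

### B.3. Derivation for a loop of cells

The chart contains $\gtrsim1/h$ disjoint concentric square loops through centers of grid squares, each enclosing an area $\gtrsim1$. By Green's theorem, $|\oint\omega|\gtrsim1$ on each loop.

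Suppose that all $\tau_\xi\le c_1$ on a loop. Summing (6) over its $O(1/h)$ steps cancels the left sides and gives
$$1\lesssim\sum_{\xi\in\text{loop}}\tau_\xi+h .$$
Otherwise some $\tau_\xi$ exceeds $c_1$. In both cases the cells of the loop contain an error volume $\gtrsim h^3$. Summing over the loops gives $|\operatorname{Err}(u)|\gtrsim h^2$, and Lemma 1(a) proves the claim. ∎

## C. Derivation of the third-order lower bounds

### C.1. Derivation for a slice of a cell

Work in a chart inside $D$, and put $N=3g_{xx}^2-2g_xg_{xxx}$. Where $g_x\ne0$, this is $-2g_x^2$ times the Schwarzian derivative in $x$. So on an interval where $g_x\ne0$, it vanishes identically if and only if $g(\cdot,y)$ is a Möbius function. Let $\operatorname{len}(x,y)$ be the length of $\operatorname{Err}(u)$ on the vertical segment of the chart over $(x,y)$.

**Lemma 4.** *Suppose $|N|$ is bounded below on the chart. There are $M,c>0$ such that the following holds for small $h$ and every $u\in\mathcal V_h$. If $I$ is a grid interval, $I\times\{y\}$ lies in the square, and $\mu=\max_I|g_x(\cdot,y)|\ge Mh$, then $\operatorname{len}(\cdot,y)\ge ch^3/\mu$ on a subinterval of $I$ of length $ch$.*

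*Proof.* Put $\gamma=g(\cdot,y)$. For $M\ge1$ large, $\mu/2\le|\gamma'|\le\mu\lesssim1$ on $I$. Thus $\gamma(I)$ has length $\asymp\mu h$ and contains $O(1)$ grid heights. Let $J\subset I$ be the preimage of the middle third of the longest piece into which they cut $\gamma(I)$. Then $|J|\gtrsim h$, and $\gamma(J)$ has distance $\gtrsim\mu h$ from all grid heights.

Let $\eta=\theta h^3/\mu$ with $\theta$ a small constant. Since $\mu\ge h$, we have $\eta\le\theta h^2\le\theta\mu h$. So $u(\cdot,y,\cdot)$ is a single bilinear polynomial on the strip $x\in J$, $|z-\gamma(x)|\le\eta$.

Cut $J$ into seven equal parts. Suppose that each odd-numbered part contains a point $x_i$ with $\operatorname{len}(x_i,y)<\eta$, for $i=1,\dots,4$. Then $u(x_i,y,\cdot)$ takes a positive and a nonpositive value within $\eta$ of $\gamma(x_i)$. So the polynomial is nonzero, and it has zeros $(x_i,z_i)$ with $|z_i-\gamma(x_i)|\le\eta$.

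Write the polynomial as $a(x)+b(x)z$ with $a,b$ affine. We have $b\not\equiv0$, since otherwise $a$ would have four zeros. The values $b(x_i)z_i=-a(x_i)$ have vanishing second and third divided differences. Leibniz's rule gives
$$b(x_1)z_{123}+b'z_{23}=0,\qquad b(x_1)z_{1234}+b'z_{234}=0,$$
where multiple subscripts denote divided differences of the $z_i$. Therefore $z_{123}z_{234}-z_{23}z_{1234}=0$.

The $x_i$ are separated by distances $\asymp h$. With derivatives evaluated at $x_1$,
$$z_{23}=\gamma'+O(h)=O(\mu),\qquad z_{123},z_{234}=\tfrac12\gamma''+O(h+\theta),\qquad z_{1234}=\tfrac16\gamma'''+O(h+\theta/\mu).$$
Hence $0=N/12+O(h+\theta)$, which is false for small $\theta$ and $h$. So $\operatorname{len}\ge\eta$ on one of the seven parts. ∎

### C.2. Summing over the slices

If $Ng_x\ne0$ at some point, then $\mu\asymp1$ in a smaller chart. Summing Lemma 4 over $I$ and integrating in $y$ gives $E_h\gtrsim h^3$. The same holds with $x$ and $y$ exchanged.

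**Non-trilinear patches have $E_h\gtrsim h^3$.** If the preceding argument applies nowhere near an oblique point $p$, then $g$ is a nonconstant Möbius function of each variable separately. We show that $\Sigma$ is then trilinear at $p$.

Fix distinct $x_1,x_2,x_3$. Invariance of the cross-ratio expresses $g(x,y)$ rationally in $x$ and the three rational functions $g(x_i,y)$. So $g=P/R$ with $P,R$ coprime polynomials. For all but finitely many $y$, their restrictions remain coprime and keep their degrees in $x$. These degrees are therefore at most one, and likewise in $y$.

A bilinear polynomial is harmonic and so has no isolated zeros. If $R$ vanished in the square, then $R$ and $P=gR$ would have infinitely many common zeros, contrary to coprimality. Thus $zR-P$ is a trilinear equation for $\Sigma$ with nonzero gradient.

**Compact surfaces in $D$ have $E_h\gtrsim h^3$.** By Sard's theorem, some plane $y=y_0$ meets $\Sigma$ transversally in a nonempty union of closed curves. On one of these curves, the points with tangent parallel to the $x$-axis form a nonempty proper closed set. Choose a boundary point of this set. There $f_x=0$, and $f_z\ne0$ by transversality.

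In a chart at this point, $g_x(\cdot,y_0)$ is nonzero on some interval and vanishes at one of its endpoints. The derivative of a nonconstant Möbius function cannot tend to zero at a finite point. So $Ng_x\ne0$ somewhere.

**A fold in $D$ forces $E_h\gtrsim h^3\log(1/h)$ and $\Delta_h\gtrsim h^2$.** Choose a small chart with $g_x=0\ne g_{xx}$ at its center, so that $N\ne0$. For each $y$ in a fixed interval, $g_x(\cdot,y)$ has a simple zero near the center. The $k$-th grid interval to the right of this zero has $\mu\asymp kh$.

Lemma 4 applies for $k_0\le k\le c'/h$, where $k_0$ and $c'$ are positive constants. Hence
$$E_h\gtrsim\sum_{k_0\le k\le c'/h}\frac{h^4}{kh}\asymp h^3\log(1/h).$$
Taking $k=k_0$ shows that every $u$ has a segment with $\operatorname{len}\gtrsim h^2$. Since $|z-g|\lesssim\operatorname{dist}(\cdot,\Sigma)$ in the chart, Lemma 1(b) gives $\Delta_h\gtrsim h^2$.

## D. Derivation of the ideal weight

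In this section $\Sigma$ is compact, analytic and additive. It contains no line segment, since by analytic continuation it would contain the whole line.

**Lemma 5.** *Every point of $\Sigma$ is the center of a chart, with $x=y=0$ at the center, in which*
$$g=\Gamma(S),\qquad S=A(x)+B(y),\qquad A(0)=B(0)=0. \tag{7}$$
*Each $H\in\{A,B,\Gamma\}$ is analytic and satisfies $H'(t)=t^{m_H}a_H(t)$, with an integer $m_H\ge0$ and $a_H$ nowhere zero.*

*Proof.* Take any chart at the point. Neither $g_x$ nor $g_y$ vanishes identically, so there is an oblique point $(x_0,y_0)$. Put
$$q=g_x/g_y,\qquad A_1(x)=q(x,y_0),\qquad B_1(y)=q(x_0,y_0)/q(x_0,y).$$
The functions $A_1,B_1$ are quotients of nonzero analytic functions on the sides of the square. Additivity gives $B_1g_x=A_1g_y$ near $(x_0,y_0)$. After clearing denominators, this identity extends to the square.

A pole of $A_1$ at $x_1$ would force $g_y(x_1,\cdot)\equiv0$, giving a segment in $\Sigma$. So $A_1$ is analytic, and likewise $B_1$. Let $A,B$ be their primitives vanishing at $0$. Then $g$ solves the linear equation
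$$B'G_x=A'G_y .$$

For the rest of the proof, change $x$ and $y$ separately and analytically so that $A=\pm x^k$ and $B=\pm y^l$. A nonzero power series solution cannot be divisible by $x$. Indeed, if its order in $x$ is $i\ge1$, the left side has order $i-1$ and the right side has order at least $i$. The same holds for $y$.

Split $g$ according to the exponent of $x$ modulo $k$. Each part is a solution, and the parts with nonzero residue are divisible by $x$, so they vanish. Hence $g(x,0)=\Gamma(A(x))$ with $\Gamma$ analytic. The solution $g-\Gamma(A+B)$ is divisible by $y$, so it is zero. All three functions are nonconstant, and shrinking the chart finishes the proof. ∎

In such a chart, $g_x=\Gamma'(S)A'$ and $g_y=\Gamma'(S)B'$. Call $\{x=0\}$, $\{y=0\}$ or $\{S=0\}$ a *wall* if the corresponding exponent $m_A$, $m_B$ or $m_\Gamma$ is positive. The non-oblique points are exactly the points on walls. Since $H(t)\ne H(0)$ for $t\ne0$, we have two further facts.

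- The three sets are the sections of $\Sigma$ by the coordinate planes through the center.
- They meet one another only at the center. At all other points of $\{S=0\}$, we have $A'B'\ne0$.

**Lemma 6.** *Every component $U$ of $\Sigma^\circ$ is simply connected.*

*Proof.* Reflect the axes so that all $f_i>0$ on $U$. A *leaf* is a component of $U\cap\{x=c\}$. It is an arc along which $y$ and $-z$ strictly increase together.

We first show that lying on the same leaf is a closed relation. Let $p_n,q_n$ share a leaf and converge to distinct points $p,q\in U$. Parametrize the arcs between them on $[0,1]$ so that $y-z$ is affine. They are uniformly Lipschitz, so a subsequence converges uniformly to an arc from $p$ to $q$ in some $\Sigma\cap\{x=c\}$. Both $y$ and $z$ are monotone on this arc. They are strictly monotone, because $\Sigma$ contains no segment.

Suppose the limit arc has a non-oblique point. Let $r$ be the first one, and use Lemma 5 at $r$. The section $x=c$ is not a wall, because the arc is oblique before $r$. By strict monotonicity, the approximating arcs cross the other two coordinate sections through $r$ inside the chart. These arcs are oblique, so neither section is a wall. Thus $r$ is oblique, a contradiction. Hence $p$ and $q$ share a leaf.

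The quotient map onto the space of leaves is open, as for any foliation. Since the relation is closed, this space is Hausdorff. It is connected and second countable, and $x$ maps it locally homeomorphically to $\mathbb R$. It is therefore an interval on which $x$ is injective.

So each level set of $x$ in $U$ is a single leaf. Consequently $(x,y)$ embeds $U$ as a connected open planar set whose sections $x=c$ are intervals. Such a set contracts along these intervals onto the graph of a continuous function over an interval. ∎

By Lemmas 2 and 6, $\omega_f=d\phi$ for a smooth function $\phi$ on $\Sigma^\circ$. In a chart (7), the ratio $(z-g)/f$ extends to a smooth positive function. Define the *ideal weight* $w^0(x,y)$ off the walls by
$$w^0\cdot\frac{z-g}{f}=e^\phi\quad\text{on }\Sigma^\circ. \tag{8}$$
By (1) and (2), $d\log w^0=\omega_{z-g}=d\log|A'B'\Gamma'(S)|^{-1/2}$. Thus
$$w^0=\kappa\,|A'(x)B'(y)\Gamma'(S)|^{-1/2},$$
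with $\kappa>0$ locally constant.

Prescribe the signs of those among $x,y,S$ that define walls. The resulting region is connected or empty, because $(A,B)$ maps it homeomorphically onto a rectangle, possibly intersected with a half-plane. So we can write $\kappa=\kappa_\sigma$, where $\sigma\in\{+,-\}^3$ records the signs of $x,y,S$ and only the wall signs matter. For empty regions set $\kappa_\sigma=1$.

## E. Derivation of the upper bounds

Put $\rho(t)=\sqrt{t^2+h^2}$. Note that $\rho(t)\asymp\rho(s)$ when $|t-s|\lesssim h$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=1$ on $[1,\infty)$ and $\zeta(t)+\zeta(-t)=1$.

### E.1. Derivation for a 1D grid

Let $H'(t)=t^ma(t)$ on a compact interval, with $a$ smooth and nowhere zero. Define
$$r_H^\pm(t)=\begin{cases}\zeta(\pm t/h)\,|a(t)|^{-1/2}\rho(t)^{-m/2},&m\ge1,\\ \tfrac12|a(t)|^{-1/2},&m=0,\end{cases}\qquad \beta_H(t)=\begin{cases}1/\rho(t),&m=1,\\1,&m\ne1.\end{cases}$$

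**Lemma 7.** *For $r=r_H^\pm$ and $|t-s|\lesssim h$,*
$$r(t)\big(H(t)-H(s)\big)=r(s)H'(s)(t-s)+O\big(h\,\beta_H(s)\,\rho(s)^{-m/2}(t-s)^2\big).$$

*Proof.* By Taylor's theorem, it suffices to bound the second derivative of the left side, which is
$$r''(t)\big(H(t)-H(s)\big)+(2r'H'+rH'')(t).$$
If $m=0$, the first term is $O(h)$ and the second is zero.

Let $m\ge1$. We show that both terms are $O(h\rho^{m-2}\rho^{-m/2})$. For $k\le2$ we have $|r^{(k)}|\lesssim\rho^{-m/2-k}$, and $|H(t)-H(s)|\lesssim h\rho^m$. This bounds the first term. It also bounds the second when $|t|\le h$, since then $\rho\asymp h$. For $|t|>h$ the cutoff is constant, and
$$2r'H'+rH''=r\,m\,a\,t^{m-1}\frac{h^2}{\rho^2},$$
which obeys the same bound. ∎

Averaging over the random endpoint $X$, whose mean is $x$, gives
$$\big|\mathbb E\big[r(X)(H(X)-H(x))\big]\big|\lesssim h^3\beta_H(x)\,\rho(x)^{-m/2}. \tag{9}$$

As a first application, take $H(t)=t^2$ and add the two signs. The interpolant of (3) is then a positive multiple of $1-|p|^2+O\big(h^3\sum_i1/\rho(p_i)\big)$. The region $\big|1-|p|^2\big|\lesssim h^3/\rho(x)$ has slices $x=\text{const}$ of area $O(h^3/\rho(x))$, and likewise for the other axes. So the error volume is $O(h^3\log(1/h))$.

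### E.2. Derivation for a 2D grid

In a chart (7), define the regularized weight
$$w(x,y)=\sum_\sigma\kappa_\sigma\,r_A^{\sigma_1}(x)\,r_B^{\sigma_2}(y)\,r_\Gamma^{\sigma_3}(S).$$
It is comparable to $\rho(x)^{-m_A/2}\rho(y)^{-m_B/2}\rho(S)^{-m_\Gamma/2}$. In particular, it is positive and varies by a bounded factor on each cell.

**Lemma 8.** *Let $F=w\cdot(z-g)$. At each point $p$ of a cell contained in the chart,*
$$\mathbb EF(v)=\mathbb Ew(X,Y)\cdot\big(z-g(x,y)+O(\eta(x,y))\big),$$
*where*
$$\eta=h^3\big[\beta_A(x)+\beta_B(y)+(|\nabla S|^2+h^2)\beta_\Gamma(S)\big].$$
*Moreover, $\iint\eta\lesssim h^3\log(1/h)$. If the chart has no fold, then $\eta\lesssim h^3$.*

*Proof.* Since $Z$ is independent of $(X,Y)$ and has mean $z$, we must show
$$\big|\mathbb E\big[w(X,Y)\big(g(X,Y)-g(x,y)\big)\big]\big|\lesssim w\,\eta .$$
Treat each summand of $w$ separately. Apply Lemma 7 to $\Gamma$ with $s=S(x,y)$ and $t=S(X,Y)$. Since $(t-s)^2\lesssim h^2(|\nabla S|^2+h^2)$, the remainder contributes the third term of $\eta$. By independence, the linear part contributes $r_\Gamma(s)\Gamma'(s)$ times
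$$\mathbb E\big[r_A(X)(A(X)-A(x))\big]\,\mathbb Er_B(Y)+\mathbb Er_A(X)\,\mathbb E\big[r_B(Y)(B(Y)-B(y))\big].$$
By (9), this gives the first two terms of $\eta$.

On bounded intervals, $\int dt/\rho(t)\lesssim\log(1/h)$. As $A$ is monotone on each side of $0$, substitution gives
$$\int\frac{|A'(x)|\,dx}{\rho(A(x)+B(y))}\lesssim\log(1/h),$$
and the same holds for $B$. Together with $|\nabla S|^2\lesssim|A'|+|B'|$ and $h^2/\rho\le h$, this proves the integral bound.

Now suppose there is no fold. If $m_A=1$, the points $(0,y)$ with $y\ne0$ would be folds. Hence $m_A\ne1$, and likewise $m_B\ne1$. If $m_\Gamma=1$, any zero of $S$ other than the center would be a fold, since there $g_x=0$ and $g_{xx}=\Gamma''(0)A'^2\ne0$. In that case $S$ has one sign on the punctured square. Then $A$ and $B$ share this sign and vanish to even order, so
$$|\nabla S|^2\lesssim|A|+|B|=|S|\le\rho(S).$$
In all cases $\eta\lesssim h^3$. ∎

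### E.3. Derivation for the 3D grid

Cover $\Sigma$ by finitely many charts (7) with distinct centers. Denote the objects of chart $j$ by $f_j=z-g$, $w_j$, $F_j=w_jf_j$ and $\eta_j$.

Choose a smooth partition of unity $\chi_j$ on $\Sigma$, subordinate to the charts, such that each support avoids the centers of the other charts. Extend it to a neighborhood of $\Sigma$ so that it is constant along normals. Define $u\in\mathcal V_h$ by storing $\sum_j\chi_jF_j$ at the corners of cells that meet $\Sigma$, and $f$ at all other vertices.

Each stored value has the sign of $f$, so $uf>0$ on cells that miss $\Sigma$. Let $Q$ be a cell that meets $\Sigma$, and call $j$ *active* if $\chi_j\not\equiv0$ on $Q$. For small $h$, the cell lies in all its active charts.

**Lemma 9.** *If $j,k$ are active and $p\in Q$, then $w_j\asymp w_k$ on $Q$, and*
$$\big|\mathbb E\big[(\chi_j(v)-\chi_j(p))(F_j-F_k)(v)\big]\big|\lesssim w_k(p)\big(h^3+h|f(p)|\big). \tag{10}$$

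*Proof.* Assume $j\ne k$. By compactness, it suffices to treat cells in a fixed small neighborhood of each point $q\in\Sigma\cap\operatorname{supp}\chi_j\cap\operatorname{supp}\chi_k$. Such a point is the center of neither chart, so it lies on at most one wall of each.

**Case I: $q$ is oblique.** Near $q$ we have $F_j=(1+O(h^2))\,b_jf$, where $b_j=w_j^0f_j/f$ is smooth, positive and independent of $h$. By (8), $b_j=b_k$ on $\Sigma$. So $F_j=(1+O(h))F_k$ on $Q$, and $w_j\asymp w_k$. Since $|F_k|\lesssim hw_k$ on $Q$ and $|\chi_j(v)-\chi_j(p)|\lesssim h$, we obtain (10).

**Case II: exactly one component of $\nabla f(q)$ vanishes.** Say it is the $i$-th. In both charts, the wall variable is, up to sign, the chart coordinate $s=x_i-q_i$. Near $q$,
$$F_j=(1+O(h^2))\big[\kappa_j^+\zeta(s/h)+\kappa_j^-\zeta(-s/h)\big]\rho(s)^{-m_j/2}\,b_jf .$$
Here $b_j$ is smooth, positive and independent of $h$, and we normalize it by $b_j(q)=1$. Equation (8) says
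$$\kappa_j^\pm|s|^{-m_j/2}b_j=\kappa_k^\pm|s|^{-m_k/2}b_k\quad\text{on }\Sigma\cap\{\pm s>0\}.$$
Approaching $q$ from both sides gives $m_j=m_k$ and $\kappa_j^\pm=\kappa_k^\pm$. Hence $b_j=b_k$ on $\Sigma$, and we finish as in Case I.

**Case III: two components of $\nabla f(q)$ vanish.** Both charts have the same vertical direction, so $f_j=f_k$ and $w_j^0=w_k^0$ near $q$. The wall is $\{S_j=0\}=\{S_k=0\}$, and both functions have nonzero gradient at $q$. Hence $|S_j|\asymp|S_k|$, the two wall exponents agree, and $w_j\asymp w_k$.

Put $\varrho=\rho(S_j(p))$. Where $|S_j|,|S_k|\ge h$, both weights equal $w_j^0(1+O(h^2/\varrho^2))$. If this condition fails at a point of $Q$, then $\varrho\asymp h$. In either case,
$$|w_j-w_k|\lesssim w_k\,h/\varrho\quad\text{on }Q. \tag{11}$$

Since $m_\Gamma\ge1$, we have $|\nabla g|\lesssim\varrho$ on $Q$, and so
$$f_j(v)=(Z-z)+f_j(p)+O(h\varrho).$$
By (11), the last two terms contribute at most the right side of (10).

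For the first term, constancy along normals gives $\partial_z\chi_j=g_x\partial_x\chi_j+g_y\partial_y\chi_j$ on $\Sigma$. Thus $|\partial_z\chi_j|\lesssim\varrho$ on $Q$. Averaging over $Z$ alone,
$$\mathbb E_Z\big[(\chi_j(v)-\chi_j(p))(Z-z)\big]=\mathbb E_Z\big[(\chi_j(X,Y,Z)-\chi_j(X,Y,z))(Z-z)\big]=O(h^2\varrho).$$
The difference $w_j-w_k$ does not depend on $Z$, so (11) completes the proof. ∎

Fix an active $k$. Since $\sum_j\chi_j=1$ on $Q$,
$$u(p)=\sum_j\chi_j(p)\,\mathbb EF_j(v)+\sum_j\mathbb E\big[(\chi_j(v)-\chi_j(p))(F_j-F_k)(v)\big],$$
where the sums run over active $j$. Each ratio $f_j/f$ is positive and $\asymp1$, and $\eta_j\gtrsim h^3$. Lemmas 8 and 9 therefore give
$$\frac{u(p)}{w_k(p)}=\lambda(p)f(p)+O\Big(h|f(p)|+\max_{j\text{ active}}\eta_j(p)\Big),\qquad \lambda(p)\asymp1 .$$
For small $h$, it follows that $uf>0$ except at points where $|f_j|\lesssim\eta_j$ in some chart. Integrating vertically in each chart and using Lemmas 1 and 8, we obtain
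$$E_h\lesssim h^3\log(1/h),\qquad\text{and}\qquad \Delta_h\lesssim h^3\ \text{ if there is no fold}. \tag{12}$$

### E.4. Proofs of the theorems

We use $E_h\lesssim\Delta_h\lesssim h^2$ from Lemma 1 throughout.

*Proof of Theorem 1.* In case 1, take for $u$ the defining trilinear polynomial with the correct sign, and apply Lemma 1.

In case 2, Lemma 2 gives the form (7) with smooth functions and all exponents zero. Lemmas 7 and 8 do not use analyticity. With all $\kappa_\sigma=1$, they give $\Delta_h\lesssim h^3$ when $\overline D$ lies in the chart. The lower bound is in Sec. C.2.

In case 3, Lemma 2 shows that $d\omega\ne0$ somewhere in $\Sigma^\circ\cap D$, so Sec. B applies. ∎

*Proof of Theorem 2.* Case 1 follows from Lemma 2 and Sec. B. In cases 2 and 3, the remaining upper bounds are (12). The lower bounds are those of Sec. C.2 for folds and for compact surfaces, respectively. ∎

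### E.5. Future extensions

**Non-analytic additive surfaces.** Every bounded smooth solid satisfies $h^3\lesssim E_h\lesssim h^2$, and has order $h^2$ if its surface is not additive. For closed additive surfaces that are merely smooth, Lemma 5 is not available, and we do not determine the order.

**Leading constants.** We have not determined whether the normalized errors converge. For a non-additive surface, it would be interesting to express the asymptotics of $h^{-2}E_h$ through the distance from $\omega_f$ to the exact forms.

## References

[1] C. Sun, M. Sun, H.-T. Chen. Direct voxel grid optimization: Super-fast convergence for radiance fields reconstruction. CVPR, 2022. arXiv:2111.11215.

[2] S. Fridovich-Keil, A. Yu, M. Tancik, Q. Chen, B. Recht, A. Kanazawa. Plenoxels: Radiance fields without neural networks. CVPR, 2022.

[3] A. Karnewar, T. Ritschel, O. Wang, N. Mitra. ReLU fields: The little non-linearity that could. SIGGRAPH, 2022. arXiv:2205.10824.

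[4] N. Kim, S. Fridovich-Keil. Grids often outperform implicit neural representations at compressing dense signals. arXiv:2506.11139.

[5] J.-H. Kim. Polyhedral complex derivation from piecewise trilinear networks. NeurIPS, 2024. arXiv:2402.10403.

[6] J. Loviscach. Efficient magnification of bi-level textures. SIGGRAPH Sketches, 2005.

[7] C. Green. Improved alpha-tested magnification for vector textures and special effects. SIGGRAPH Courses, 2007.

[8] A. Jacobson. A sharp conservative offset for marching cubes. arXiv:2609.13430.

[9] A. Cohen, O. Mula, A. Somacal. High order recovery of geometric interfaces from cell-average data. arXiv:2402.00946.

[10] P. Oja. Low degree rational spline interpolation. BIT 37, 1997.

[11] E. Ideon, P. Oja. Linear/linear rational spline interpolation. Math. Model. Anal. 15(4):447–455, 2010.

[12] H. Hallik, P. Oja. Convergence of comonotone histopolating splines. Math. Model. Anal. 20(1):124–138, 2015.

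[13] W. Blaschke, G. Bol. *Geometrie der Gewebe*. Springer, 1938.

[14] J.-F. Mattei, R. Moussu. Holonomie et intégrales premières. Ann. Sci. École Norm. Sup. 13, 1980.
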